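\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\newcommand{\TTE}{\mathrm{TTE}}
\newcommand{\one}{\mathbf{1}}

\title{The minimax error under smooth interference when the surrogate network comes from a Poisson interaction log}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Platforms that estimate a total treatment effect under interference often build their network from a log of recent interactions, and therefore miss some ties. Jiang, Deng, Wang and Wang (2024) bounded the resulting bias of the pseudo inverse estimator by $O(\delta)$, where $\delta$ is the share of influence missed. We determine how far any design and estimator can improve on this. We keep their smoothness conditions, of order $r$ with constant $L$, and model the log by independent Poisson counts with unknown, pair-specific rates.
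(1) Suppose that the surrogate degree $d$ on $n$ units satisfies $\log n\ll d\ll n$, and that all but a share $\delta_0$ of the influence uses ties with rates above a fixed positive floor. For each fixed $\delta$ compatible with that floor, the smallest error that can be guaranteed with probability tending to one is exactly
$L\delta_0+\frac{2L}{r!}\big(\frac{\delta-\delta_0}{2}\big)^r$.
For $r=2$ and $\delta_0=0$ this is $L\delta^2/4$.
(2) The gain comes from the counts. If only the surrogate network is kept, the minimax error is exactly $L\delta$ for all small $\delta$. Under a Bernoulli design it is at least a constant that does not depend on $\delta$.
(3) Both scale conditions matter. The error is again of order $\delta$ if the floor is $O(1/\log n)$, and it is at most $L\delta_0$ if the floor is fixed and $d=o(\log n)$.
\end{abstract}

\section{Introduction}

A platform runs an A/B test to decide whether to give a feature to everyone. The relevant quantity is the total treatment effect (TTE), the change in the average outcome between treating nobody and treating everybody. On a social platform, a user responds to the treatments of other users, so a comparison of treated and untreated users does not measure the TTE.

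Most remedies require the interference network. Examples are cluster randomization \citep{ugander2013} and the pseudo inverse estimator \citep{cortez2023,eichhorn2024}. \citet{jiang2024} pointed out that the network used in practice is a \emph{surrogate}: at WeChat, a tie is typically kept if it was active during the previous 28 days. Under smoothness conditions on the outcomes, they proved that the pseudo inverse estimator has variance $O(d^2/n)$ on a surrogate of degree $d$. They also found two biases that do not vanish as $n$ grows. The \emph{exogenous} bias is $O(\delta)$, where $\delta$ is the share of influence on missing ties. The \emph{endogenous} bias comes from nonlinearity, and they gave no bound on it under their smoothness conditions. On a large platform these biases can dominate the variance.

In this work we ask how much of that error is unavoidable. The $O(\delta)$ term looks final, since an experimenter cannot target a tie that was never observed. However, the log behind the surrogate also records \emph{how often} each retained tie was used. We model these counts as independent Poisson variables with unknown rates. The rates may differ across pairs and may be related in any way to the signs of the spillovers. We make three contributions.

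(1) We find the exact asymptotic minimax error over all designs and estimators, when the degree satisfies $\log n\ll d\ll n$ and the rates obey a floor (Theorems~\ref{thm:upper} and~\ref{thm:lower}). If the floor covers every influential tie, the error is $L\delta^2/4$ under the second-order condition of \citet{jiang2024} and $L\delta^3/24$ under their third-order condition. This is the whole error, including the part caused by nonlinearity. One experiment with count-dependent treatment probabilities attains it.

(2) We show that the gain requires both the counts and a change of design (Theorem~\ref{thm:needed}). Table~\ref{tab} gives the comparison.

(3) We show that the answer changes when the floor falls to order $1/\log n$, and when the degree is of smaller order than $\log n$ (Theorems~\ref{thm:needed} and~\ref{thm:sparse}).

\begin{table}[h]
\centering
\caption{Minimax error as $n\to\infty$ under second-order smoothness. Here $\log n\ll d\ll n$, every influential tie has rate at least a fixed $\lambda>0$, and $0<\delta\le 1/(2e^\lambda-1)$.}
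\label{tab}
\begin{tabular}{lll}
\toprule
Design & Network data & Minimax error\\
\midrule
Bernoulli & any, even the true network & at least $L/4$\\
unrestricted & surrogate network only & $L\delta$\\
unrestricted & interaction counts & $L\delta^2/4$\\
\bottomrule
\end{tabular}
\end{table}

Section 2 discusses earlier work and Section 3 defines the model. Section 4 constructs the estimator and bounds its bias and variance. Section 5 gives the lower bounds, Section 6 draws consequences for inference, and Section 7 concludes. The proofs are in the appendix.

\section{Related works}

The closest work is \citet{jiang2024}, from which we take the surrogate framework, the smoothness conditions and the gap $\delta$. Their lower bound concerns the variance of one estimator under one design. Minimax bounds over designs and estimators for a known network appear in \citet{kandiros2026} and \citet{karwa2026}. For a known network, \citet{peng2025} use smoothness to obtain a bias of second order in the \emph{strength} of interference. In our setting the interference has constant strength, and the expansion is in the share that the log misses.

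Several papers treat mismeasured networks. \citet{li2021} correct the bias in a four-level exposure model. They assume that the error probabilities are the same for all pairs and estimate them from replicated networks. \citet{marray2024} corrects linear spillover regressions for sampled links, and \citet{weinstein2023} study the bias caused by a misspecified network. \citet{yu2022} avoid the network by assuming additive effects and known baselines. We allow nonlinear outcomes, unknown baselines and a separate unknown miss probability for every tie. We know of no published minimax result for this setting.

Our procedure combines three existing ideas. It treats the neighborhoods of sampled units, as in ego-cluster designs \citep{saint2019,liu2026} and the conflict graph design \citep{kandiros2024}. It extrapolates a polynomial along a path of treatment probabilities, as \citet{cortez2022} do for staggered rollouts. It also uses oscillating functions of the counts to stand in for items with count zero. That idea comes from the unseen species problem \citep{good1956}, where Bessel and Laguerre functions were used by \citet{orlitsky2016}. The step added here is to place those functions in the \emph{treatment probabilities}. This lets us differentiate a nonlinear outcome in the direction of its missing ties.

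The lower bounds use two priors that produce nearly the same data. The flat outcome functions follow the usual argument of optimal recovery \citep{donoho1994}. Matching Poisson mixtures through Chebyshev alternation, and the scale $1/\log n$, are familiar from support size estimation \citep{wu2019}; see also \citet{polyanskiy2019}. Our construction must in addition defeat designs that are chosen after the log is seen.

\section{Setup}

There are $n$ units. Unit $i$ has a fixed, unknown outcome function $f_i:\{0,1\}^n\to\mathbb R$. An experiment chooses one assignment $\vec z$ and observes $Y_i=f_i(\vec z)$ for all $i$. The target is
\[
\TTE=\frac1n\sum_{i=1}^n\big[f_i(\vec1)-f_i(\vec0)\big].
\]

\subsection{Surrogate Network}

Before the experiment, the platform records the number $N_{ij}=N_{ji}$ of interactions between each pair of distinct units. The surrogate network has $G_{ij}=\one\{N_{ij}\ge1\}$ and $G_{ii}=1$. Its neighborhoods are $\mathcal M_i=\{j:G_{ij}=1\}$.

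\begin{assumption}[Interaction log]\label{ass:log}
The counts $N_{ij}$, $i<j$, are independent Poisson variables with unknown means $\lambda_{ij}=\lambda_{ji}\ge0$. For a known $d\in[1,n]$, we have $E|\mathcal M_i|\le d$ for all $i$.
\end{assumption}

This sampling model is our addition. \citet{jiang2024} treat the surrogate as fixed.

\subsection{Potential Outcomes}

Let $\Delta_jf(\vec z)=f(\vec z_{-j},1)-f(\vec z_{-j},0)$, and let $\Delta_S=\prod_{j\in S}\Delta_j$. Fix an integer $r\ge1$ and constants $L>0$, $K\ge1$ and $\bar Y\ge2L$.

\begin{assumption}[Smoothness of order $r$]\label{ass:smooth}
We have $|f_i|\le\bar Y$ for all $i$. There is an unknown nonnegative matrix $(w_{ij})$, with row sums at most $1$ and column sums at most $K$, such that
\[
|\Delta_Sf_i(\vec z)|\le L\prod_{j\in S}w_{ij}\qquad\text{for all $i$, $\vec z$ and $1\le|S|\le r$.}
\]
\end{assumption}

Up to the values of the constants, $r=2$ gives Assumptions 1 and 2 of \citet{jiang2024}, and $r=3$ adds their Assumption 5. An example is $f_i(\vec z)=\varphi_i(\sum_jw_{ij}z_j)$, where $|\varphi_i|\le\bar Y$ and the first $r$ derivatives of $\varphi_i$ are bounded by $L$.

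Fix also $\delta\in(0,1)$ and $\delta_0\in[0,\delta]$, and let $\lambda>0$.

\begin{assumption}[Gap and rate floor]\label{ass:gap}
For all $i$,
\[
\sum_{j\ne i}w_{ij}e^{-\lambda_{ij}}\le\delta,
\qquad
\sum_{j\ne i:\ \lambda_{ij}<\lambda}w_{ij}\le\delta_0 .
\]
\end{assumption}

Since $e^{-\lambda_{ij}}=P(G_{ij}=0)$, the first inequality is the gap condition of \citet[Assumption 3]{jiang2024}, averaged over the log, when the row sums equal one. The second limits the influence on ties that the log has little or no chance of recording. Indirect influence between users who never interact belongs to $\delta_0$. When $\delta_0>0$, the true network may be complete.

The second inequality already bounds the gap by $\delta_0+(1-\delta_0)e^{-\lambda}$. A larger $\delta$ would add no instances, so we assume throughout that
\begin{equation}\label{eq:compat}
\delta\le\delta_0+(1-\delta_0)e^{-\lambda}.
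\end{equation}

\subsection{Design of Experiment}

A \emph{procedure} sees the log and an independent random seed, chooses $\vec z$, observes the outcomes and returns an estimate $\hat\tau$. There is no other restriction on the design or the estimator. Probabilities are taken over the log and the seed. An \emph{instance} is a choice of outcome functions and rates, and it is \emph{admissible} if Assumptions~\ref{ass:log}--\ref{ass:gap} hold.

We let $n\to\infty$ with $r,L,K,\bar Y,\delta,\delta_0$ fixed, while $d$ and $\lambda$ may depend on $n$. The \emph{minimax error} $\rho^*$ is the infimum of the $\rho\ge0$ for which some sequence of procedures satisfies
\[
\sup_{\text{admissible instances}}P\big(|\hat\tau-\TTE|>\rho\big)\longrightarrow0 .
\]
We write $\rho^*_m$ for the same quantity when the procedure sees only the capped counts $\min\{N_{ij},m\}$. Thus $\rho_1^*$ corresponds to seeing only the surrogate network, and $\rho^*_\infty=\rho^*$. Finally, define
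\begin{equation}\label{eq:rho}
\bar\rho=L\delta_0+\frac{2L}{r!}\Big(\frac{\delta-\delta_0}{2}\Big)^r .
\end{equation}

\section{Estimator}\label{sec:est}

Suppose that we treat the surrogate neighbors of $i$ and assign everyone else by fair coins. Averaged over the log, a unit $j\ne i$ is then treated with probability $1-e^{-\lambda_{ij}}/2$. To extrapolate to global treatment, we need derivatives of the mean outcome in the direction $(e^{-\lambda_{ij}})_j$. We do not know this direction, and we can adjust only ties with positive counts. The following weights allow us to move in approximately that direction anyway.

For $s\ge1$, define
\[
g(N)=\sum_{k=0}^N\binom Nk\binom{2k}{k}\frac{(-s/4)^k}{k!},
\qquad
F(x)=E\,g(N)\ \text{ for }N\sim\mathrm{Poisson}(x).
\]

\begin{lemma}\label{lem:weights}
We have $g(0)=1$ and $|g(N)|\le e^{s/2}$. For all $x\ge0$,
\[
0\le F(x)\le\min\{1,(sx)^{-1/2}\},\qquad F(x)\le e^{-x}+s^{-1/3}.
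\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

Put $\Gamma=1+e^{s/2}$ and
\[
u_t(N)=(1-t)\Big(1-\frac1s\Big)\one\{N\ge1\}+t\,\big(1-g(N)\big).
\]
Then $u_t(0)=0$, and $|u_t|\le1$ for $0\le t\le1/(s\Gamma)$. By convention, $u_t(N_{ii})=1$. For $\ell=0,\dots,r-1$, define nodes and extrapolation coefficients
\[
t_\ell=\frac{\ell}{rs\Gamma},\qquad c_\ell=\prod_{k\ne\ell}\frac{1-t_k}{t_\ell-t_k},\qquad\Lambda=\sum_\ell|c_\ell| .
\]

The design has a sampling rate $q\in(0,1]$, and all of its draws are independent.
\begin{enumerate}
\item Each unit $i$ becomes an \emph{ego} with probability $q$. It also draws a uniform label $(\sigma_i,\ell_i)\in\{-1,1\}\times\{0,\dots,r-1\}$ and a uniform $U_i\in(0,1)$.
\item Let $p_{ij}=\frac12\big(1+\sigma_iu_{t_{\ell_i}}(N_{ij})\big)$. If $j\in\mathcal M_i$ for exactly one ego $i$, set $z_j=\one\{U_j\le p_{ij}\}$. Otherwise set $z_j=\one\{U_j\le1/2\}$.
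\end{enumerate}
The estimator is
\begin{equation}\label{eq:est}
\hat\tau=\frac1n\sum_{i=1}^nA_iY_i,\qquad A_i=\frac{2r}{q}\,\one\{i\text{ is an ego}\}\,\sigma_ic_{\ell_i}.
\end{equation}

\subsection{Bias}

Let $\vec z^{\,(i)}$ have coordinates $\one\{U_j\le p_{ij}\}$. This is the assignment that would result if $i$ were the only ego. We first study the idealized estimator
\[
\tilde\tau=\frac1n\sum_{i=1}^nA_if_i(\vec z^{\,(i)}).
\]

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{ass:log}--\ref{ass:gap},
\[
|E\tilde\tau-\TTE|\le\min\big\{\bar\rho+L(s\lambda)^{-1/2},\ L\delta\big\}+3Ls^{-1/3}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

The proof uses two features of $u_t$. The design can implement it only for small $t$. Its Poisson average, however, lies in $[0,1]$ for every $t\in[0,1]$, so the smoothness condition controls the whole extrapolation path.

\subsection{Variance}

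The next lemma bounds the sampling error and the effect of other egos. Neither bound involves the degree of the true network.

\begin{lemma}\label{lem:var}
Under Assumptions~\ref{ass:log} and~\ref{ass:smooth},
\[
E|\hat\tau-\tilde\tau|\le2L\Lambda qd,
\qquad
\Var(\tilde\tau)\le\frac{4r\Lambda^2(\bar Y^2+2KL^2)}{nq}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Take $q=n^{-1/3}d^{-2/3}$ and $s=\max\{1,\log(n/d)/(2r)\}$. Under Assumptions~\ref{ass:log}--\ref{ass:gap}, the estimator \eqref{eq:est} satisfies
\[
E\big(|\hat\tau-\TTE|-\bar\rho\big)_+\le 3Ls^{-1/3}+L(s\lambda)^{-1/2}+C(d/n)^{1/12},
\]
where $C$ depends only on $r,L,K,\bar Y$. Hence $\rho^*\le\bar\rho$ if $d=o(n)$ and $\lambda\log(n/d)\to\infty$. Moreover, $d=o(n)$ alone gives $\rho^*_m\le L\delta$ for every $m\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
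\end{proof}

The procedure is tuned using only $n$, $d$ and $r$. It does not need $\delta$, $\delta_0$, $\lambda$ or $L$.

\section{Lower Bounds}

\subsection{The Minimax Error}

\begin{theorem}[Lower Bound]\label{thm:lower}
If $d/\log n\to\infty$, then $\rho^*\ge\bar\rho$. If also $d=o(n)$ and $\lambda\log(n/d)\to\infty$, then
\[
\rho^*=L\delta_0+\frac{2L}{r!}\Big(\frac{\delta-\delta_0}{2}\Big)^r,
\]
and the minimax root mean squared error lies between $\bar\rho\sqrt{(1-\delta_0)/8}-o(1)$ and $\bar\rho+o(1)$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:construction} and~\ref{app:lower}.
\end{proof}

The constant has a simple explanation when $\delta_0=0$. Give every unit many equally weighted ties to random units, each missed with probability $\delta$. Suppose that a design treats a share $p$ of the population. It then treats about a share $p$ of the missing ties of every unit, however it uses the log. All exposures therefore lie in about $[\delta p,\,1-\delta(1-p)]$. An outcome function that vanishes on this interval can have a TTE of either sign and of size $L\delta^r(p^r+(1-p)^r)/r!$. This is smallest at $p=1/2$.

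\subsection{What the Improvement Requires}

\begin{theorem}\label{thm:needed}
Let $d/\log n\to\infty$ and $d=o(n)$. The following hold for every $\delta_0$, including $\delta_0=0$.
\begin{enumerate}
\item[(a)] \textup{(Counts.)} Let $\lambda$ be fixed. If $\delta\le1/(2e^\lambda-1)$, then $\rho_1^*=L\delta$. For every fixed finite cap $m$, we have $\rho^*_m/(L\delta)\to1$ as $\delta\to0$.
\item[(b)] \textup{(Rate floor.)} If $\lambda\log n\to c<\infty$, then $L\delta\sech(3\sqrt c)\le\rho^*\le L\delta$. In particular, $\rho^*=L\delta$ when $c=0$.
\item[(c)] \textup{(Design.)} Under the uniform Bernoulli design with fixed probability $p\in(0,1)$, the minimax error is at least $L(p^r+(1-p)^r)/r!$, even if $(w_{ij})$ is known.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:needed}.
\end{proof}

Part (a) shows that no method based on the surrogate network alone improves the order of the $O(\delta)$ bound of \citet{jiang2024}. Part (b) shows that the floor condition in Theorem~\ref{thm:upper} has the right order when $d\le n^{1-\kappa}$ for a fixed $\kappa>0$.

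\begin{remark}[Endogenous bias]
Let $r\ge2$, and let $h(p)$ be the expected average outcome under the Bernoulli($p$) design. Then $h'(p)=n^{-1}\sum_{i,j}E\Delta_jf_i$ and $|h''|\le L$. By Lemma 1 of \citet{jiang2024}, the mean of the pseudo inverse estimator given the log is the same sum restricted to $j\in\mathcal M_i$. Averaging over the log and applying Taylor's theorem, its absolute bias is at most
\[
L\delta+\frac L2\big(p^2+(1-p)^2\big).
\]
The second term bounds the endogenous bias. For $r=2$ it equals the lower bound in part (c), so no other estimator can reduce it in the worst case under that design.
\end{remark}

The degree condition in Theorem~\ref{thm:lower} is also needed. On sparser networks the second term of $\bar\rho$ disappears.

\begin{theorem}[Sparse Networks]\label{thm:sparse}
If $\lambda$ is fixed and $d=o(\log n)$, then $\rho^*\le L\delta_0$, and the Bernoulli($1/2$) design suffices for this bound.
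\end{theorem}
\begin{proof}
See Appendix~\ref{app:sparse}.
\end{proof}

\section{Inference}

The value $\bar\rho$ also determines which launch decisions can be made reliably.

\begin{corollary}\label{cor}
Suppose that $d/\log n\to\infty$, $d=o(n)$ and $\lambda\log(n/d)\to\infty$.
\begin{enumerate}
\item[(a)] Let $\rho>\bar\rho$. With probability tending to one uniformly over admissible instances, the interval $\hat\tau\pm\rho$ from Theorem~\ref{thm:upper} covers the TTE, and $\hat\tau$ has the correct sign if $|\TTE|\ge\rho$.
\item[(b)] Let $0<\rho<\bar\rho$. No procedure finds the sign of the TTE with probability tending to one uniformly over admissible instances with $|\TTE|\ge\rho$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For example, take $r=2$, $\lambda=1$, $\delta_0=0$ and $\delta=0.2$. The minimax error is $0.2L$ with the surrogate network alone and $0.01L$ with the counts. Unlike the point estimator, the interval requires bounds on $L$, $\delta$ and $\delta_0$.

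\section{Conclusion}

Under a Poisson log and smooth outcomes, missing ties have two different costs. Influence on ties that the log cannot record enters the minimax error linearly. Influence on ties that it happened to miss enters at the power $r$, provided that the counts are kept and the design may use them. Reducing the log to a network makes the second cost linear as well.

The study has three limitations. First, the guarantees average over the log and rely on independent Poisson counts. Bursty or dependent interactions are not covered. Second, the exact values are limits for fixed $\delta$. The remainder in Theorem~\ref{thm:upper} decreases only logarithmically, and we report no simulations, so the results do not establish a gain at any particular sample size. Third, we have not determined the exact constant for mean squared error, or in general for the boundary regimes $d\asymp\log n$ and $\lambda\asymp1/\log n$.

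\appendix
\renewcommand{\theproposition}{A.\arabic{proposition}}
\section{Proofs}

We use Hoeffding's inequality and two other standard bounds \citep{blm2013}.
\begin{itemize}
\item \emph{Efron--Stein.} If $T$ is a square-integrable function of independent variables and $T^{(j)}$ is its value after the $j$th variable is resampled, then $\Var(T)\le\frac12\sum_jE(T-T^{(j)})^2$.
\item \emph{Chernoff.} A sum of independent variables in $[0,b]$ with mean at most $B$ exceeds $(1+\kappa)B$ with probability at most $\exp(-\kappa^2B/(3b))$, for $0<\kappa\le1$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

The Laguerre polynomial $\mathrm{Lag}_N(y)=\sum_k\binom Nk(-y)^k/k!$ satisfies $|\mathrm{Lag}_N(y)|\le e^{y/2}$ for $y\ge0$ \citep[(7.21.3)]{szego1975}. Since $\frac2\pi\int_0^{\pi/2}\cos^{2k}\vartheta\,d\vartheta=\binom{2k}k4^{-k}$,
\[
g(N)=\frac2\pi\int_0^{\pi/2}\mathrm{Lag}_N(s\cos^2\vartheta)\,d\vartheta .
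\]
Thus $g(0)=1$ and $|g|\le e^{s/2}$. Next, $E\binom Nk=x^k/k!$, and the resulting series converges absolutely. Hence
\[
F(x)=\sum_{k\ge0}\binom{2k}k\frac{(-sx/4)^k}{k!^2}
=\Big(\sum_{k\ge0}\frac{(-sx/4)^k}{k!^2}\Big)^2=J_0(\sqrt{sx})^2,
\]
where the middle equality uses $\sum_j\binom kj^2=\binom{2k}k$. The Bessel function satisfies $|J_0(y)|\le1$ and $J_0(y)^2\le2/(\pi y)$ for $y>0$ \citep[Theorem 7.31.2]{szego1975}. This proves the first bound on $F$. Finally,
\[
F(x)-e^{-x}\le\min\{1-e^{-x},F(x)\}\le\min\{x,(sx)^{-1/2}\}\le s^{-1/3}.\qed
\]

\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

For $\vec p\in[0,1]^n$, let $\bar f_i(\vec p)$ be the mean of $f_i$ under independent Bernoulli($p_j$) treatments. This function is multilinear, and its mixed derivative in the coordinates $S$ is an average of $\Delta_Sf_i$. That derivative is therefore bounded by $L\prod_{j\in S}w_{ij}$ for $1\le|S|\le r$.

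\paragraph{Step 1: the mean of $\tilde\tau$.}
For $j\ne i$ put
\[
a_{ij}=(1-1/s)(1-e^{-\lambda_{ij}}),\qquad b_{ij}=1-F(\lambda_{ij}),
\]
and put $a_{ii}=b_{ii}=1$. All these numbers lie in $[0,1]$. For $\sigma=\pm1$ and $t\in[0,1]$, define
\[
h_i^\sigma(t)=\bar f_i\Big(\Big(\frac{1+\sigma[(1-t)a_{ij}+tb_{ij}]}2\Big)_{j\le n}\Big).
\]
Given the label of $i$, the coordinate $z^{(i)}_j$ depends only on $(U_j,N_{ij})$. The coordinates are thus independent, and $Eu_t(N_{ij})=(1-t)a_{ij}+tb_{ij}$. It follows that
\[
E\tilde\tau=\frac1n\sum_i\sum_{\sigma=\pm1}\sigma\sum_\ell c_\ell\,h_i^\sigma(t_\ell).
\]

\paragraph{Step 2: extrapolation.}
Let $D_i=\sum_jw_{ij}|b_{ij}-a_{ij}|\in[0,1]$ and $\beta_i=\sum_{j\ne i}w_{ij}F(\lambda_{ij})$. By the chain rule, the $r$th derivative of $h_i^\sigma$ is at most $L(D_i/2)^r$ in absolute value on $[0,1]$. The Lagrange remainder formula and $\prod_\ell(1-t_\ell)\le1$ give
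\[
\Big|h_i^\sigma(1)-\sum_\ell c_\ell h_i^\sigma(t_\ell)\Big|\le\frac L{r!}\Big(\frac{D_i}2\Big)^r .
\]
The first-order bound gives
\begin{equation}\label{eq:endpoint}
|h_i^{+}(1)-f_i(\vec1)|\le L\beta_i/2,\qquad|h_i^{-}(1)-f_i(\vec0)|\le L\beta_i/2 .
\end{equation}
With $\psi(y)=\frac2{r!}(y/2)^r$, we obtain
\[
|E\tilde\tau-\TTE|\le L\max_i\,[\beta_i+\psi(D_i)].
\]

\paragraph{Step 3: the gap.}
By Lemma~\ref{lem:weights}, $|e^{-x}-F(x)|\le e^{-x}-F(x)+2s^{-1/3}$. Also $1/s\le s^{-1/3}$. Assumption~\ref{ass:gap} therefore yields
\begin{equation}\label{eq:beta}
D_i\le\delta-\beta_i+3s^{-1/3},\qquad\beta_i\le\delta_0+(s\lambda)^{-1/2}.
\end{equation}
On $[0,1]$ the function $\psi$ is nondecreasing and $1$-Lipschitz, with $\psi(0)=0$. First, this gives $\beta_i+\psi(D_i)\le\beta_i+D_i\le\delta+3s^{-1/3}$. Second, it gives
\begin{align*}
\beta_i+\psi(D_i)&\le\beta_i+\psi(\delta-\delta_0)+(\delta_0-\beta_i)_++3s^{-1/3}\\
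&\le\delta_0+\psi(\delta-\delta_0)+(s\lambda)^{-1/2}+3s^{-1/3}.
\end{align*}
Since $\bar\rho=L[\delta_0+\psi(\delta-\delta_0)]$, both bounds follow. \qed

\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

We have $E|A_i|=2\Lambda$ and $EA_i^2\le4r\Lambda^2/q$.

Condition on $i$ being an ego and on its label. Then $z_j\ne z_j^{(i)}$ is possible only if another ego has $j$ in its surrogate neighborhood. By symmetry of the surrogate, this has probability at most $qE|\mathcal M_j|\le qd$. Moreover,
\[
|Y_i-f_i(\vec z^{\,(i)})|\le L\sum_jw_{ij}\one\{z_j\ne z_j^{(i)}\}.
\]
The first claim follows.

For the variance, apply Efron--Stein to three groups of variables.
\begin{itemize}
\item Resampling the ego indicator and label of $i$ changes only the $i$th term of $\tilde\tau$. These variables contribute at most $\bar Y^2n^{-2}\sum_iEA_i^2$.
\item Resampling $U_j$ changes $\tilde\tau$ by at most $Ln^{-1}\sum_i|A_i|w_{ij}$. By Cauchy--Schwarz, the square of this is at most $KL^2n^{-2}\sum_iw_{ij}A_i^2$. These variables contribute at most $\frac12KL^2n^{-2}\sum_iEA_i^2$.
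\item Resampling $N_{ij}$ changes $\tilde\tau$ by at most $Ln^{-1}(|A_i|w_{ij}+|A_j|w_{ji})$. Since $\sum_jw_{ij}^2\le1$, these variables contribute at most $L^2n^{-2}\sum_iEA_i^2$.
\end{itemize}
Add the three contributions and use $K\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The nodes have spacing $1/(rs\Gamma)$, and $\Gamma\le2e^{s/2}$. Hence
\[
\Lambda\le r(rs\Gamma)^{r-1}=O(e^{rs/2})=O\big((n/d)^{1/4}\big),
\]
with constants depending only on $r$. The choice of $q$ gives $qd=(nq)^{-1/2}=(d/n)^{1/3}$. Lemma~\ref{lem:var} then yields $E|\hat\tau-E\tilde\tau|\le C(d/n)^{1/12}$. Together with Lemma~\ref{lem:bias}, this proves the displayed inequality. Markov's inequality gives $\rho^*\le\bar\rho$ under the stated conditions.

For the last claim, run the procedure with $r=1$. Its only node is $t_0=0$, and $u_0(N_{ij})$ depends only on $G_{ij}$. Smoothness of order $r$ implies smoothness of order one, so the $L\delta$ bound of Lemma~\ref{lem:bias} applies. It has no term involving $\lambda$. \qed

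\subsection{A construction for the lower bounds}\label{app:construction}

For a cap $m\in\{1,2,\dots,\infty\}$, let $P_l(x)=P(\min\{N,m\}=l)$, where $N\sim\mathrm{Poisson}(x)$. For a finite signed measure $\nu$, let $|\nu|$ be its variation measure and $\|\nu\|$ the total mass of $|\nu|$. Write $\bar z=n^{-1}\sum_jz_j$.

In the next proposition, $\nu$ describes linear spillovers whose signs nearly cancel at every positive count. The parameter $v$ is the weight of a separate nonlinear component, and $\gamma$ is the expected weight of its missing ties.

\begin{proposition}\label{prop}
Let $d/\log n\to\infty$. Let $\nu=\nu_n$ be finite signed measures on $[0,\infty)$. Let $v\in[0,1]$ and $x_*\ge\lambda$, with $v$ and $\gamma=ve^{-x_*}$ independent of $n$. Suppose that
\begin{enumerate}
\item[(i)] $\|\nu\|+v\le1$, \ $\int e^{-x}\,d|\nu|+\gamma\le\delta$, \ and $|\nu|([0,\lambda))\le\delta_0$;
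\item[(ii)] $\sum_{l\ge1}\big|\int P_l\,d\nu\big|=O(n^{-9/8})$;
\item[(iii)] $\int d\nu\to\epsilon\ge0$.
\end{enumerate}
Fix a sequence of procedures that see counts capped at $m$, an interval $I=[p_-,p_+]\subseteq[0,1]$, and a number
\[
0\le D<L\epsilon+\frac{L\gamma^r}{r!}\big(p_-^r+(1-p_+)^r\big).
\]
There are two random instances, and a coupling of the experiments on them, such that with probability at least
\[
(1-\epsilon)P(\bar z\in I)-o(1)
\]
both instances are admissible, the procedure receives identical data and seed, and the two TTEs are greater than $D$ and less than $-D$, respectively. The law of $\bar z$ is the same in both experiments and does not depend on $I$ or $D$. Consequently,
\begin{equation}\label{eq:general}
\rho_m^*\ge L\epsilon+\frac{2L}{r!}\Big(\frac\gamma2\Big)^r .
\end{equation}
\end{proposition}

\begin{proof}
Since $\sum_{l\ge1}P_l(x)=1-e^{-x}$, conditions (ii) and (iii) give $\int e^{-x}d\nu\to\epsilon$. By (i), $\epsilon\le\delta<1$. Fix a small $\kappa\in(0,1)$, and let $k=\lfloor\min\{d/6,\log^2n\}\rfloor$. Then $k/\log n\to\infty$.

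\paragraph{Step 1: the instances.}
We construct an instance for each $\theta\in\{-1,1\}$. Draw $\mu$ uniformly from $[-1,1]$. Give each unit $k$ \emph{curved} slots and $k$ \emph{linear} slots, all independent given $\mu$. Each slot has a source $j$, drawn uniformly from $\{1,\dots,n\}$ independently of its other attributes.
\begin{itemize}
\item A curved slot has rate $x_*$ and weight $v/k$.
\item A linear slot is \emph{active} with probability $\|\nu\|/2$. It then has rate $x\sim|\nu|/\|\nu\|$, weight $2/k$, sign $\varsigma=(d\nu/d|\nu|)(x)\in\{-1,1\}$, and value $X(\vec z)=\theta\varsigma(2z_j-1)$.
\item Otherwise the linear slot is \emph{idle}. Its rate and weight are zero. Its value $X\in\{-1,1\}$ is drawn with mean $\mu$ and does not depend on $\vec z$.
\end{itemize}
Let $e_i(\vec z)=(v/k)\sum z_j\in[0,v]$, where the sum runs over the sources of the curved slots of $i$. Put $e_-=\gamma p_--\kappa$ and $e_+=v-\gamma(1-p_+)+\kappa$, so that $e_-<e_+$. Define
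\begin{equation}\label{eq:phi}
\varphi(e)=\frac L{r!}\big[(e-e_+)_+^r-(e_--e)_+^r\big]
\end{equation}
and
\[
f_i(\vec z)=(1-\kappa)^r\Big[\frac Lk\sum_{\text{linear slots of }i}X(\vec z)+\theta\,\varphi(e_i(\vec z))\Big].
\]
Let $w_{ij}$ be $1-\kappa$ times the total weight of the slots of $i$ with source $j$. For $i\ne j$, let $\lambda_{ij}$ be the total rate of the slots joining $i$ and $j$ in either direction.

\paragraph{Step 2: admissibility and the TTE.}
On $[0,v]$, we have $|\varphi|\le L$, and $\varphi,\varphi',\dots,\varphi^{(r-1)}$ are $L$-Lipschitz. Write a difference $\Delta_S\varphi(e_i)$ with $1\le|S|\le r$ as an iterated integral. This bounds it by $L$ times the product of the curved weights of the sources in $S$. The first differences of the linear part are at most $L$ times the linear weights, and its higher differences vanish. Since $(1-\kappa)^r\le(1-\kappa)^{|S|}$, the difference bounds of Assumption~\ref{ass:smooth} hold. Also $|f_i|\le2L\le\bar Y$.

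For each unit, consider four sums over slots: the weights of its own slots, the weights of slots having it as source, its own weights multiplied by $e^{-\text{rate}}$, and its own weights with rate below $\lambda$. Each is a sum of independent variables in $[0,2/k]$. By (i), their means are at most $1$, $1$, $\delta$ and $\delta_0$. If $\delta_0=0$, the last sum is zero almost surely. By Chernoff and a union bound, with probability $1-o(1)$ none of these sums exceeds $1+\kappa$ times its stated bound.

The rate of a pair is at least the rate of each slot joining it, and $(1-\kappa)(1+\kappa)\le1$. Hence the row, column, gap and floor conditions hold on this event. Similarly, with probability $1-o(1)$ each unit is the source of at most $3k$ slots. Its expected surrogate degree is then at most $1+5k\le d$. So the instance is admissible with probability $1-o(1)$.

The TTE equals
\[
\theta(1-\kappa)^r\Big[\frac{2L}{nk}\sum_{\text{active slots}}\varsigma+\frac L{r!}\Big((\gamma p_--\kappa)_+^r+(\gamma(1-p_+)-\kappa)_+^r\Big)\Big].
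\]
The first term in brackets has mean $L\int d\nu$ and variance at most $4L^2/(nk)$. If $\kappa$ is small enough, then $\theta\cdot\TTE>D$ with probability $1-o(1)$.

\paragraph{Step 3: what the design knows.}
Generate the log by giving each slot an independent Poisson count at its rate, and adding the counts for each pair. Call a slot \emph{silent} if its count is zero. Let $\mathcal D$ consist of the seed, the capped count of every slot, and the source of every slot that is not silent.

The capped log, and hence $\vec z$, is a function of $\mathcal D$. The law of $\mathcal D$ does not depend on $\theta$, $\mu$, $I$ or $\kappa$. Given $\mathcal D$, the variable $\mu$ is therefore still uniform. Given $\mathcal D$ and $\mu$, the slots are independent, and the sources of silent slots are still uniform.

\paragraph{Step 4: the curved part is not observed.}
Each unit has a Binomial$(k,e^{-x_*})$ number of silent curved slots. Given $\mathcal D$, their sources are treated independently with probability $\bar z$. Apply Hoeffding's inequality to both stages and take a union bound. With probability $1-o(1)$,
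\[
e_i(\vec z)\ge\gamma\bar z-\kappa
\quad\text{and}\quad
v-e_i(\vec z)\ge\gamma(1-\bar z)-\kappa\qquad\text{for all }i .
\]
If also $\bar z\in I$, then $\varphi(e_i(\vec z))=0$ for every $i$. The outcomes are then determined by the values $X(\vec z)$ of the linear slots.

\paragraph{Step 5: coupling the linear part.}
We compare the conditional laws of these values given $\mathcal D$, under $\theta=1$ and $\theta=-1$. A linear slot with capped count $l\ge1$ and source $j$ is active. Its value has conditional mean
\[
\theta(2z_j-1)\,\frac{\int P_l\,d\nu}{\int P_l\,d|\nu|},
\]
whatever $\mu$ is. The total variation distance between its two laws is the absolute value of this mean. Count $l$ occurs with probability $\frac12\int P_l\,d|\nu|$. By (ii), the expected sum of the distances over these slots is
\[
\frac{nk}2\sum_{l\ge1}\Big|\int P_l\,d\nu\Big|=o(1).
\]

Given $\mathcal D$ and $\mu$, the values of the silent linear slots are independent signs with common mean
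\[
\frac{(1-\|\nu\|/2)(\mu+\theta\eta)}{P(\text{a linear slot is silent})},
\qquad
\eta=\frac{(2\bar z-1)\int e^{-x}d\nu}{2-\|\nu\|}.
\]
Their law depends on $(\mu,\theta)$ only through $\mu+\theta\eta$. The uniform variables $\mu+\eta$ and $\mu-\eta$ are at total variation distance $|\eta|\le\epsilon+o(1)$. Given $\mathcal D$, the silent values are independent of the other values.

We can therefore use the same $\mathcal D$ in both experiments and couple all linear values so that they agree, and $\bar z\in I$, with probability at least $(1-\epsilon)P(\bar z\in I)-o(1)$. Extend this coupling to the two instances using their conditional laws. Removing the exceptional events of Steps 2 and 4 proves the coupling claim.

\paragraph{Step 6: the minimax bound.}
Cover $[0,1]$ by $M$ intervals of length $1/M$. For each $n$, one of them contains $\bar z$ with probability at least $1/M$. For each of them, convexity gives
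\[
p_-^r+(1-p_+)^r\ge2\Big(\frac{1-1/M}2\Big)^r .
\]
On the coupling event, the common estimate errs by more than $D$ on at least one of the two instances. Hence some admissible instance has $P(|\hat\tau-\TTE|>D)\ge(1-\epsilon)/(2M)-o(1)$. For every $D\ge0$ below the right side of \eqref{eq:general}, a sufficiently large fixed $M$ makes this argument apply.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{app:lower}

Apply Proposition~\ref{prop} with $m=\infty$, and let $\nu$ be a point mass of size $\delta_0$ at rate zero. If $\delta>\delta_0$, take $v=1-\delta_0$ and $e^{-x_*}=(\delta-\delta_0)/(1-\delta_0)$. Then $x_*\ge\lambda$ by \eqref{eq:compat}. If $\delta=\delta_0$, take $v=0$. Conditions (i)--(iii) hold with $\epsilon=\delta_0$ and $\gamma=\delta-\delta_0$. Thus $\rho^*\ge\bar\rho$, and Theorem~\ref{thm:upper} gives equality under the additional conditions.

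For mean squared error, let $I$ be whichever of $[0,1/2]$ and $[1/2,1]$ is more likely to contain $\bar z$. Any $0\le D<\bar\rho/2$ is allowed. On the coupling event, the two squared errors add up to at least $2D^2$. The worst-case mean squared error is therefore at least $D^2(1-\delta_0)/2-o(1)$.

For the upper bound, note that $|\TTE|\le L$. Truncating $\hat\tau$ to $[-L,L]$ cannot increase its error, and it bounds the error by $2L$. Theorem~\ref{thm:upper} then gives a mean squared error of at most $\bar\rho^{\,2}+o(1)$.

Part (a) of the corollary follows from Theorem~\ref{thm:upper}. For part (b), take $D=\rho$ in Step 6. On the coupling event, the data agree while the TTEs have opposite signs and absolute values above $\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:needed}}\label{app:needed}

The upper bounds in (a) and (b) are in Theorem~\ref{thm:upper}. For the lower bounds we use Proposition~\ref{prop} with $v=0$. Write $[x]$ for the unit point mass at $x$.

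\paragraph{Part (a).}
For large $R>\lambda$, we seek $\chi=[\lambda]+\sum_{j=1}^m\chi_j[jR]$ such that
\[
\int x^l\,d\chi=0\quad(1\le l<m),\qquad\int(e^x-1)\,d\chi=0 .
\]
After rescaling, these equations read
\[
\sum_j\chi_jj^l=-(\lambda/R)^l\quad(1\le l<m),\qquad
\sum_j\chi_j(e^{jR}-1)e^{-mR}=-(e^\lambda-1)e^{-mR}.
\]
As $R\to\infty$, the right sides tend to zero and the last row of the coefficient matrix tends to $(0,\dots,0,1)$. The block $(j^l)_{1\le l,j<m}$ is invertible. So a solution exists for large $R$, and every $\chi_j$ tends to zero.

Fix such an $R$ and set $d\nu=\delta e^x\,d\chi/\|\chi\|$. Then $\int e^{-x}d|\nu|=\delta$. The equations give $\int P_l\,d\nu=0$ for $1\le l<m$ and $\int(1-e^{-x})\,d\nu=0$, so $\int P_m\,d\nu=0$ as well. Moreover,
\[
\int d\nu=\delta\,\frac{\int d\chi}{\|\chi\|},
\]
and the fraction tends to one as $R\to\infty$. It remains to check $\|\nu\|\le1$. For fixed $R$, this holds for all small $\delta$, which proves the claim for a general cap. For $m=1$ we have $|\chi_1|(e^R-1)=e^\lambda-1$, so
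\[
\|\nu\|=\delta\,\frac{2e^\lambda-1+|\chi_1|}{1+|\chi_1|}\le\delta(2e^\lambda-1)\le1
\]
for every $R$, under the stated bound on $\delta$. Letting $R\to\infty$ gives $\rho_1^*\ge L\delta$.

\paragraph{Part (b).}
Let $\omega=3\sqrt{\log n}$, $y=\omega\sqrt\lambda$ and $x_j=\lambda+(\pi j/\omega)^2$. Define
\[
\nu_0=\sum_{j\in\mathbb Z}(-1)^j\frac{y\tanh y}{y^2+\pi^2j^2}\,[x_j]
=\sqrt\lambda\,\tanh y\sum_{j\in\mathbb Z}\frac{(-1)^j}{\omega x_j}\,[x_j].
\]
The partial fraction expansions of $\coth y$ and $1/\sinh y$ give $\|\nu_0\|=1$ and $\int d\nu_0=\sech y$.

For $l\ge1$, the function $P_l(x)/x=e^{-x}x^{l-1}/l!$ is entire. With $x=\lambda+\xi^2$, it decays at a Gaussian rate along horizontal strips in $\xi$. The residue theorem gives
\[
\int P_l\,d\nu_0=\frac{\sqrt\lambda\,\tanh y}{2\pi\mathrm i}\oint\frac{P_l(\lambda+\xi^2)}{(\lambda+\xi^2)\sin(\omega\xi)}\,d\xi,
\]
where the contour is the boundary of the strip $|\operatorname{Im}\xi|\le\omega/4$. On this boundary,
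\[
\sum_l|P_l(x)|=e^{|x|-\operatorname{Re}x}\le e^{2(\operatorname{Im}\xi)^2}=e^{\omega^2/8},
\qquad|\sin(\omega\xi)|\ge\sinh(\omega^2/4).
\]
For large $n$ we also have $|\lambda+\xi^2|\ge|\xi|^2/2$ there. The integral of $|\xi|^{-2}$ along each of the two lines is $4\pi/\omega$. Therefore
\[
\sum_{l\ge1}\Big|\int P_l\,d\nu_0\Big|\le\frac{8\sqrt\lambda}{\omega}\,\frac{e^{\omega^2/8}}{\sinh(\omega^2/4)}=O(n^{-9/8}).
\]
Proposition~\ref{prop} applies to $\nu=\delta\nu_0$, with $\epsilon=\delta\sech(3\sqrt c)$.

\paragraph{Part (c).}
Take $k$ as in Proposition~\ref{prop}. Let $w_{ij}=1/k$ for $j\in\{i+1,\dots,i+k\}$ modulo $n$, and let all other weights be zero. Give these pairs rate $\max\{\lambda,\log(1/\delta)\}$, and give all other pairs rate zero. Let $f_i(\vec z)=\theta\varphi(\sum_jw_{ij}z_j)$, with $\varphi$ from \eqref{eq:phi} and $e_\pm=p\pm\kappa$. Both choices $\theta=\pm1$ are admissible.

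By Hoeffding's inequality, all observed outcomes are zero with probability at least $1-2ne^{-2k\kappa^2}$, which tends to one. The two TTEs are
\[
\pm\frac L{r!}\big[(p-\kappa)_+^r+(1-p-\kappa)_+^r\big].
\]
Letting $\kappa\to0$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

Fix $s\ge1$ and draw $\vec z$ by fair coins, independently of the log. Put $H_{ij}=1-g(N_{ij})$ for $j\ne i$, and $H_{ii}=1$. Define
\[
T^\sigma=\frac1n\sum_iY_i\prod_{j}\big(1+\sigma H_{ij}(2z_j-1)\big),\qquad\sigma=\pm1 .
\]
Averaging over the log replaces each $H_{ij}$ by $b_{ij}$. The product then becomes the likelihood ratio of independent Bernoulli$((1+\sigma b_{ij})/2)$ treatments to fair coins. Thus $ET^\sigma=n^{-1}\sum_ih_i^\sigma(1)$. By \eqref{eq:endpoint} and \eqref{eq:beta},
\[
|E(T^+-T^-)-\TTE|\le L\delta_0+L(s\lambda)^{-1/2}.
\]

It remains to bound the variance. Since $H_{ij}=0$ outside $\mathcal M_i$, the $i$th product is at most $B_i=(1+\Gamma)^{|\mathcal M_i|}$ in absolute value. Let $C_s=(1+\Gamma)^2$. Conditionally on any values of at most two counts, $|\mathcal M_i|$ is at most $3$ plus a sum of independent indicators with mean at most $d$. The conditional second moment of $B_i$ is therefore at most $Q=C_s^3e^{C_sd}$.

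Resampling $z_j$ changes $T^\sigma$ by at most $n^{-1}\sum_iB_i(Lw_{ij}+2\bar YG_{ij})$. Expand the squares, and in the second sum condition on $N_{ij}$ and $N_{i'j}$. This gives
\[
E\Big(\sum_iB_iw_{ij}\Big)^2\le QK^2,\qquad
E\Big(\sum_iB_iG_{ij}\Big)^2\le Q\,E|\mathcal M_j|^2\le Q(d^2+d).
\]
Resampling $N_{ij}$ has no effect unless the old or the new count is positive. That event has probability at most $2(1-e^{-\lambda_{ij}})$. Given both counts, the change has second moment at most $16\bar Y^2Q/n^2$.

By Efron--Stein, $\Var(T^\sigma)=O(Qd^2/n)$. This is $n^{-1+o(1)}$ because $s$ is fixed and $d=o(\log n)$. Hence $\rho^*\le L\delta_0+L(s\lambda)^{-1/2}$ for every $s$. Letting $s\to\infty$ completes the proof. \qed

\end{document}
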